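# High-Dimensional Smoothed Entropy Estimation: The Sample Cost of the Directions that PCA Discards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projecting $X\in\mathbb R^D$ onto its leading principal components makes the smoothed entropy $h(X+Z)$, $Z\sim\mathcal N(0,\sigma^2I_D)$, easier to estimate, but leaves an error that does not decay with the sample size. We ask how many samples any estimator needs to remove that error when the discarded directions are numerous but individually weak. If the PCA residual is $K_0$-sub-Gaussian and $s=K_0^2/\sigma^2$, we show that the minimax error drops from order $D$ to $o(D)$ at $e^{(\mathsf E(s)+o(1))D}$ samples, and we characterize $\mathsf E(s)$ for every $s$. It equals the plug-in exponent $\frac12\log(1+s)$ exactly when $s\ge e-1$. For $1.38\le s\le e-1$ it equals $\frac12\log(1+P)$, where $P>0$ solves $P=s\log(1+P)$. For smaller $s$ we give close explicit bounds, which show that $\mathsf E(s)\sim s^2/16$ as $s\to0$.

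## I. Introduction

This paper concerns the estimation of the smoothed entropy
$$h_\sigma(X)=h(X+Z),\qquad Z\sim\mathcal N(0,\sigma^2I_D),$$
from $n$ independent samples of $X\in\mathbb R^D$. This quantity determines the mutual information across a Gaussian channel, and is used to measure information flow in noisy neural networks.

For sub-Gaussian $X$, Goldfeld, Greenewald, Niles-Weed and Polyanskiy [1] showed that the plug-in estimator has error $O(c^Dn^{-1/2})$. To avoid the factor $c^D$, Greenewald, Kingsbury and Yu [2] first project onto $d$ principal components. Their bound replaces $c^D$ by $c^d$, and adds a term that depends on the unexplained variance $L$ and does not decay with $n$.

That term is large when many weak directions together carry substantial variance, as in some of the synthetic data of [2]. One must then either discard these directions and accept the error, or keep them and pay for them in samples. This suggests a question: *what does a weak direction really cost?*

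The plug-in estimator pays a factor $\sqrt{1+s}$ in sample size for each direction of signal-to-noise ratio $s$. We determine the factor $e^{\mathsf E(s)}$ paid by the best estimator. At $s=1$ it lies between $1.12$ and $1.14$, against $1.41$ for the plug-in. The reason for the gap is that the plug-in pays for all the information in $X+Z$ about $X$. An optimal estimator pays only for clusters that can be identified through the noise, and sub-Gaussianity limits their number.

The closest earlier lower bound is in [1]. It places a discrete distribution on a channel code and shows that exponentially many samples can be necessary, without matching the exponent of the upper bound. Our lower bound develops that idea, with randomly rotated distributions as codewords, and uses moment matching as in [3], [4]. Channel capacity also enters the estimation of mixture centers [5], and rates for learning Gaussian mixtures in fixed dimension are characterized in [6]. We know of no published result that identifies the exponent for sub-Gaussian inputs.

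Our upper bound decomposes a distribution into simple pieces at a controlled cost in information, in the spirit of Austin [7] and Eldan [8]. The pieces have small relative Fisher information, like the locally stationary distributions of [9].

The results concern exponents, at accuracy $o(D)$. The estimator is not computationally efficient.

## II. Smoothed Entropy Estimation via Mixtures of Polynomial Generators

Logarithms are natural. Rescaling changes $h(X+Z)$ by a known constant, so we set $\sigma=1$. The letters $G,G'$ denote independent standard Gaussian vectors. For a law $\rho$ and a random vector $Y$, write
$$\rho^r=\rho*\mathcal N(0,rI),\qquad Y^r=Y+\sqrt r\,G,\qquad \mathsf C(P)=\tfrac12\log(1+P).$$
We identify smoothed laws with their densities.

The estimator has parameters $\xi,\epsilon\in(0,1)$ and integers $j,M$. Consider the polynomial maps $F:\mathbb R^{jD}\to\mathbb R^D$ of degree at most $\lceil j^2/\epsilon^2\rceil$ with $\mathbb E\|F(G)\|^2\le jD$. Let $\mathcal F$ be a smallest $\epsilon\sqrt D$-net of these maps in Gaussian $L^2$. For fixed $j$ and $\epsilon$ they form a ball of dimension $D^{O(1)}$, so $\log|\mathcal F|\le D^{O(1)}$.

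Let $\mathcal Q$ consist of the densities
$$q=\Big(\tfrac12\delta_0+\frac1{2M}\sum_{i=1}^M\operatorname{law}F_i(G)\Big)^{\xi},\qquad F_1,\dots,F_M\in\mathcal F.$$
We add fresh noise $Z_i$ to each sample $X_i$ and report the smallest empirical cross-entropy:
$$\hat h=\min_{q\in\mathcal Q}\ \frac1n\sum_{i=1}^n\log\frac1{q(X_i+Z_i)}.\tag{1}$$
Since $\log|\mathcal Q|\le MD^{O(1)}$, the required sample size is governed by the number $M$ of generators.

## III. Sample Complexity for Distributions with Many Weak Directions

A centered vector $X$ is *$K$-sub-Gaussian* if $\mathbb Ee^{\alpha\cdot X}\le e^{K^2\|\alpha\|^2/2}$ for all $\alpha$. We take the setting of [2], without an eigengap, and give the residual its own sub-Gaussian constant.

**Definition 1.** Fix $0<K_0\le K$, $\ell>0$ and a sequence $d=o(D)$. The class $\mathcal P_D$ contains the laws of centered $K$-sub-Gaussian $X\in\mathbb R^D$ such that, for a projection $\Pi$ onto $d$ leading principal components, $X-\Pi X$ is $K_0$-sub-Gaussian and
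$$\mathbb E\|X-\Pi X\|^2\le L:=\ell D.$$
Put $s=K_0^2/\sigma^2$ and
$$\mathcal R(n,D)=\inf_{\tilde h}\sup_{\mathcal P_D}\mathbb E\big|\tilde h(X_1,\dots,X_n)-h(X+Z)\big|.$$

The choice $d=0$, $\ell=K_0^2$ gives all centered $K_0$-sub-Gaussian laws.

**Definition 2.** For $X\sim\nu$ in $\mathbb R^k$ with finite second moment, let
$$\mathsf P(\nu)=\frac{\mathbb E\|X\|^2}k,\qquad \mathsf N(\nu)=\mathsf C(\mathsf P(\nu))-\frac{\mathsf I(X;X+G)}k,$$
$$\mathsf B(\nu)=\frac1k\sup_T\Big\{\frac{\mathbb E\|\mathbb E[X|T]\|^2}{2s}-\mathsf I(T;X)\Big\},$$
where $T$ is any random variable jointly distributed with $X$. Define
$$\mathsf E(s)=\sup\{\mathsf N(\nu):\ k\ge1,\ \mathsf P(\nu)\le s,\ \mathsf B(\nu)\le\mathsf N(\nu)\}.\tag{2}$$

To interpret (2), regard a product of copies of $\nu$ as the shape of one cluster. About $e^{\mathsf ND}$ random rotations of it can be told apart through the noise. About $e^{\mathsf BD}$ rotations must be mixed to obtain a sub-Gaussian law. The constraint says that both can be done at once.

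**Theorem 1.** *Fix $R>0$ and let $D\to\infty$.*

*(a) If $R>\mathsf E(s)$ and $n\ge e^{RD}$, then $\mathcal R(n,D)=o(L)$. This is achieved by estimators of the form (1).*

*(b) If $R<\mathsf E(s)$ and $n\le e^{RD}$, then $\liminf\mathcal R(n,D)/L>0$.*

**Theorem 2.** *The exponent has the following values and bounds.*

*(a) If $s\ge e-1$, then $\mathsf E(s)=\mathsf C(s)$. If $s<e-1$, then $\mathsf E(s)<\mathsf C(s)$.*

*(b) If $1.38\le s\le e-1$, then $\mathsf E(s)=\mathsf C(P_s)$, where $P_s$ is the positive root of $P=s\log(1+P)$.*

*(c) For every $s>0$,*
$$\mathsf C(P)-\phi\,\mathsf C(v)\ \le\ \mathsf E(s)\ \le\ \frac{e^s}2\Big(\log\frac s{1-e^{-s}}-1+\frac{1-e^{-s}}s\Big).\tag{3}$$
*The lower bound holds whenever $v\ge s$, $0\le\phi v\le P\le s$, and its value is at least $\frac P{2s}-\frac\phi2\log\frac{ev}s$. In particular, $\mathsf E(s)=s^2/16+O(s^3)$ as $s\to0$.*

The exponent depends on neither $K$ nor $\ell$. Thus the strength of the individual discarded directions, rather than their total variance, decides when the error can be removed.

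For comparison, let $\omega=\min(1,\ell/s)$ and $X\sim(1-\omega)\delta_0+\omega\mathcal N(0,sI)$. Then $h(X+Z)-h(Z)\ge\omega D\mathsf C(s)$. The estimator of [2], with any projection dimension up to $D$, exceeds $h(Z)$ by at most the Shannon entropy of the empirical measure. In expectation this is at most $\log2+\omega\log n$. These estimators therefore need exponent at least $\mathsf C(s)$.

Theorem 2 is proved in Appendix A. The proof of Theorem 1(a), in Appendices B and C, has three parts:

1. We approximate the smoothed law by a mixture of Lipschitz images of Gaussians, whose average Fisher information barely exceeds that of the smoothed law.
2. We show that most components then give nearly feasible points of (2).
3. We subsample the components and replace them by polynomial generators.

Theorem 1(b) is proved in Appendix D.

## IV. Numerical Values

The table evaluates Theorem 2, with rounded entries. For $s\le1$ the lower bound uses the solution $v$ of $s=ev(1+v)^{-1-1/v}$, the power $P=s(1+v)/v-1$, and the $\phi$ that makes the last condition in (c) an equality.

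| $s$ | 0.1 | 0.5 | 1 | 1.5 | $e-1$ |
|---|---|---|---|---|---|
| Lower bound on $\mathsf E(s)$ | 0.00066 | 0.0206 | 0.116 | 0.381 | 0.5 |
| Upper bound on $\mathsf E(s)$ | 0.00067 | 0.0219 | 0.123 | 0.381 | 0.5 |
| Plug-in exponent $\mathsf C(s)$ | 0.048 | 0.203 | 0.347 | 0.458 | 0.5 |

The hard distributions change with $s$. Above $e-1$ they are codes at full power. Between $1.38$ and $e-1$ they are codes at reduced power. As $s\to0$, the leading order is attained by mixtures of centered Gaussians on random subspaces of dimension $D/2$.

## V. Conclusion

We determined the exponential sample size at which the error left by PCA can be removed. Below signal-to-noise ratio $e-1$, it is exponentially smaller than the plug-in estimator requires. For $s<1.38$ our exact formula (2) still involves a supremum over dimensions, and we have not shown that the Gaussian clusters behind (3) attain it. We also leave open whether the same exponent suffices for constant absolute error.

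## Appendix A: Proof of Theorem 2

Call $\nu$ *feasible* if it satisfies the constraints in (2), and *strictly feasible* if both inequalities are strict. For a product of laws, weight each factor by its dimension. Then:

- $\mathsf P$ equals the weighted average of its values on the factors.
- $\mathsf N$ is at least the weighted average, by concavity of $\mathsf C$.
- $\mathsf B$ is at most the weighted average, since $\mathsf I(T;X_1,X_2)\ge\mathsf I(T;X_1)+\mathsf I(T;X_2)$ for independent $X_1,X_2$.

Suppose a law $\mu$ on $\mathbb R^k$ satisfies $\log\int e^{\alpha\cdot x}d\mu\le s\|\alpha\|^2/2+B_0$ for all $\alpha$. Apply the Donsker–Varadhan inequality to the law of $X$ given $T$, with $\alpha=\mathbb E[X|T]/s$, and average. This gives
$$k\,\mathsf B(\nu)\le\mathsf{KL}(\nu\|\mu)+B_0.\tag{4}$$

**Lemma 1.** *Let $0<\xi\le1$. If $\mathsf P(\nu)\le s+\xi$ and $\mathsf B(\nu)\le\mathsf N(\nu)+\xi$, there is a strictly feasible, finitely supported $\nu'$ with $\mathsf N(\nu')\ge\mathsf N(\nu)-C\xi$. Here $C$ depends only on $s$.*

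*Proof.* The uniform law $\nu_0$ on $\pm\sqrt{s/2}$ has $\mathsf P=s/2$, $\mathsf N>0$ and, by (4), $\mathsf B=0$. This proves the lemma when $\xi$ is bounded away from zero. For small $\xi$, form a product of copies of $\nu$ and $\nu_0$, giving $\nu_0$ a fraction of the coordinates slightly above $\xi\max\{2/s,1/\mathsf N(\nu_0)\}$. The product is strictly feasible and loses $O(\xi)$ in $\mathsf N$.

Next replace $X$ by its conditional expectation $X'$ given a fine finite partition. This does not increase $\mathsf P$. It does not increase $\mathsf B$, since any $T$ coupled to $X'$ extends to a Markov chain $T-X'-X$ with the same objective value. It changes $\mathsf N$ arbitrarily little, by (6) below. ∎

*Proof of Theorem 2.* Let $\nu$ be feasible, with $P=\mathsf P(\nu)$, and put $i(t)=\mathsf I(X;\sqrt tX+G)/k$. For $T=\sqrt tX+G$, the I-MMSE identity [10] gives $\mathbb E\|\mathbb E[X|T]\|^2/k=P-2i'(t)$. Feasibility therefore implies
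$$\frac{P-2i'(t)}{2s}-i(t)\le\mathsf N(\nu),\qquad i(0)=0.$$
Integration yields $i(1)\ge\beta\big(\frac P{2s}-\mathsf N(\nu)\big)$, where $\beta=1-e^{-s}$. Since $\mathsf N(\nu)=\mathsf C(P)-i(1)$ and $i(1)\ge0$,
$$\mathsf E(s)\le\max_{0\le P\le s}\min\{\mathsf C(P),f(P)\},\qquad f(P)=\frac{\mathsf C(P)-\beta P/(2s)}{1-\beta}.$$
The function $f$ is concave and peaks at $P^*=s/\beta-1$. The value $f(P^*)$ is the upper bound in (3).

A point mass at $\sqrt P$ has $\mathsf N=\mathsf C(P)$ and $\mathsf B=P/(2s)$. If $s\ge e-1$, it is feasible with $P=s$. If $s<e-1$, then $f(s)<\mathsf C(s)$, so the continuous function $\min\{\mathsf C,f\}$ stays strictly below $\mathsf C(s)$ on $[0,s]$. This proves (a).

For $1<s\le e-1$, the point mass with $P=P_s$ is feasible, and $f(P_s)=\mathsf C(P_s)$. It is therefore optimal whenever $P^*\le P_s$. At $s=1.38$,
$$P^*<0.8440<s\log(1+P^*),$$
so $P^*<P_s$. The derivative of $P/\log(1+P)$ lies in $(0,\frac12]$, so $dP_s/ds\ge2$. Also $P^*=s-1+s/(e^s-1)$ has derivative below 1. The inequality $P^*<P_s$ thus persists for larger $s$, proving (b).

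For the lower bound in (3), take a fraction $\phi$ of independent $\mathcal N(0,v)$ coordinates. Make the others constant, with overall power $P$. Then $\mathsf N=\mathsf C(P)-\phi\mathsf C(v)$. Estimating a Gaussian coordinate to mean squared error $\Delta$ requires information at least $\frac12\log(v/\Delta)$. Optimizing over $\Delta$ gives $\mathsf B\le\frac P{2s}-\frac\phi2\log\frac{ev}s$. Irrational $\phi$ follows by approximation and Lemma 1.

Finally, $(v,\phi,P)=(s,\frac12,\frac s2)$ gives the lower bound $\frac14\log\big(1+\frac{s^2}{4(1+s)}\big)$. Both this and $f(P^*)$ equal $s^2/16+O(s^3)$. ∎

## Appendix B: Decomposition into Lipschitz Images of Gaussians

All laws here have finite second moments. We normalize by dimension:
$$H=h/D,\qquad I=\mathsf I/D,\qquad W=\mathsf W_2/\sqrt D,\qquad J(\rho)=\frac1D\int\|\nabla\log\rho\|^2d\rho.$$
The quantities $H(Y|U)$ and $J(Y|U)$ are averages over the conditional laws. We use the following standard facts about the heat flow [11], [12, Chs. 4, 10, 11]:
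$$\tfrac d{dr}H(\rho^r)=\tfrac12J(\rho^r),\quad J(\rho^r)\le1/r,\quad J(\rho^r)\text{ is nonincreasing in }r,\tag{5}$$
$$H(\rho')\le H(\rho)+\sqrt{J(\rho)}\,W(\rho,\rho'),\tag{6}$$
$$W(\rho,\rho^r)^2\le\tfrac r2\big(H(\rho^r)-H(\rho)\big),\tag{7}$$
$$H(\gamma^r)\ge H(\rho)-W(\gamma,\rho)^2/r.\tag{8}$$
Here (6) is the HWI inequality, (7) is the energy dissipation bound, and (8) is the regularization estimate for the gradient flow of entropy.

The first lemma says that noise can be nearly undone, in law, by a Lipschitz map wherever the Fisher information changes slowly.

**Lemma 2.** *Let $0<r_0<r_2$ and $r_1=(r_0+r_2)/2$. There is a 2-Lipschitz map $\Phi$ with*
$$W(\Phi_\#\rho^{r_1},\rho^{r_0})\le2(r_2-r_0)\sqrt{J(\rho^{r_0})-J(\rho^{r_2})}.$$

*Proof.* Write $w=r_1-r_0$, $J_i=J(\rho^{r_i})$, $W_*=W(\rho^{r_0},\rho^{r_2})$ and $|A|^2=\mathbb E\|A\|^2/D$. Take $A_i\sim\rho^{r_i}$, with $(A_0,A_1)$ and $(A_1,A_2)$ optimally coupled. By (5) and (7), both $|A_0-A_1|^2$ and $|A_1-A_2|^2$ are at most $w^2J_0/4$. By (5) and (6), $\sqrt{J_0}\,W_*\ge wJ_2$, so $W_*^2\ge w^2(2J_2-J_0)$. The parallelogram law gives
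$$\big(|A_0-A_2|^2-W_*^2\big)+|A_0+A_2-2A_1|^2\le2w^2(J_0-J_2).\tag{9}$$

Let $\psi$ be a convex Brenier potential from $\rho^{r_0}$ to $\rho^{r_2}$. Then
$$\mathbb E[\psi(A_0)+\psi^*(A_2)-A_0\cdot A_2]=\tfrac D2\big(|A_0-A_2|^2-W_*^2\big).$$
The proximal map $\operatorname{prox}=(\mathrm{id}+\partial\psi)^{-1}$ is 1-Lipschitz. For $z=\operatorname{prox}(x+y)$ we have $\psi(x)\ge\psi(z)+(x+y-z)\cdot(x-z)$ and $\psi^*(y)\ge y\cdot z-\psi(z)$. Adding these gives Carlier's inequality [13],
$$\psi(x)+\psi^*(y)-x\cdot y\ge\|x-z\|^2.$$
With (9), it follows that $|A_0-\operatorname{prox}(2A_1)|\le(1+\sqrt2)w\sqrt{J_0-J_2}$. Take $\Phi(y)=\operatorname{prox}(2y)$. ∎

Call a law *$j$-simple* if it is the law of $F(G)$ for a $j$-Lipschitz map $F:\mathbb R^{jD}\to\mathbb R^D$. Call a pair $(U,Y)$ $j$-simple if almost every conditional law of $Y$ given $U$ is. Adding noise of variance at most 1 increases $j$ by at most 1. A 2-Lipschitz map at most doubles it.

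**Lemma 3.** *For $s>0$ and $\epsilon,\delta\in(0,1)$ there is $j=j(s,\epsilon,\delta)$ with the following property. For every $D$, every law $\mu$ on $\mathbb R^D$ with second moment at most $2sD$, and every $a\in[\frac12,1]$, some $j$-simple pair $(U,\hat Y)$ satisfies*
$$W(\operatorname{law}\hat Y,\mu^a)\le\delta,\qquad J(\hat Y|U)\le J(\mu^a)+\epsilon.$$

*Proof.* We choose small constants $\theta$, then $\zeta$, then $\eta$, depending only on $s,\epsilon,\delta$. Put $\lambda^2=J(\mu^a)+\epsilon/4$, so that $\lambda\le3/2$. For a pair with $Y\sim\rho$, define
$$\mathcal G(U,Y)=H(\mu^a)-H(\rho)+\lambda W(\rho,\mu^a)+\theta I(U;Y).$$
By (6), $\mathcal G\ge\frac\epsilon{12}W(\rho,\mu^a)\ge0$. For $X\sim\mu$, the pair $(X,X^a)$ is 1-simple and has $\mathcal G\le2s\theta$.

The infimum of $\mathcal G$ over $j$-simple pairs is thus nonincreasing in $j$ and lies in $[0,2s\theta]$. Iterate $j\mapsto2j+3$ from $j=1$. Within $\lceil4s\theta/\eta\rceil$ steps, one step lowers the infimum by at most $\eta/2$. We obtain a bounded $j$ and a $j$-simple pair $(U,Y)$ that no $(2j+3)$-simple pair improves by more than $\eta$. For small $\theta$ and $\eta$, its marginal $\rho$ satisfies
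$$W(\rho,\mu^a)\le12(2s\theta+\eta)/\epsilon\le\delta/2.$$
We compare this pair with two others.

*Adding noise.* Let $m=\lceil3/\zeta^2\rceil$, $t_0=\zeta^{m+1}$ and $\Delta=H(\rho^{t_0})-H(\rho)$. Comparison with $(U,Y^{t_0})$, using (7) and data processing, gives
$$-\eta\le-\Delta+\lambda\sqrt{t_0\Delta/2}\le-\Delta/2+\lambda^2t_0/4.$$
Hence, for small $\eta$,
$$J(\rho^{t_0})\le2\Delta/t_0\le\lambda^2+4\eta/t_0\le J(\mu^a)+\epsilon/2\le3.\tag{10}$$
By (7) and concavity of $r\mapsto H(\rho^r)$, we also have $W(\rho,\rho^r)\le r$ for $r\ge t_0$.

*Adding noise and undoing it.* By (10), some $t\in\{\zeta,\zeta^2,\dots,\zeta^m\}$ satisfies $J(\rho^{\zeta t})-J(\rho^t)\le\zeta^2$. Lemma 2, with $r_0=\zeta t$ and $r_2=t$, gives a map $\Phi$ with $W(\Phi_\#\rho^{r_1},\rho^{\zeta t})\le2\zeta t$. Let
$$Y'=\Phi(Y^{r_1})+\sqrt{\zeta t}\,G',$$
with law $\rho'$. The pair $(U,Y')$ is $(2j+3)$-simple. By (8), $H(\rho')\ge H(\rho)-4\zeta t$. Moreover,
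$$W(\rho',\rho)\le W(\rho',\rho^{2\zeta t})+W(\rho^{2\zeta t},\rho)\le4\zeta t.$$
Comparison with $(U,Y')$ therefore gives $\theta\,[I(U;Y)-I(U;Y')]\le10\zeta t+\eta$.

On the other hand, by data processing and (5),
$$I(U;Y)-I(U;Y')\ge I(U;Y^{r_0})-I(U;Y^{r_1})\ge\frac{r_1-r_0}2\big[J(Y^{r_1}|U)-J(\rho^{t_0})\big].$$
Since $r_1-r_0\ge t/4$,
$$J(Y^{r_1}|U)\le J(\rho^{t_0})+8(10\zeta+\eta/t_0)/\theta\le J(\mu^a)+\epsilon$$
for small $\zeta$ and $\eta$. Take $\hat Y=Y^{r_1}$, whose law is within $\delta/2+\zeta\le\delta$ of $\mu^a$. ∎

## Appendix C: Proof of Theorem 1(a)

Fix $\xi\in(0,\frac14)$ and $\epsilon\in(0,1)$. Constants $C$ depend only on $s$ and $K$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\xi$ and $\epsilon$, and are uniform over $\mathcal P_D$.

*a) Truncation.* By Markov's inequality, $\|\Pi X\|^2\le\sqrt{(d+1)D}$ with probability $1-o(1)$. Integrating the sub-Gaussian bound over a Gaussian $\alpha$ gives
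$$\mathbb E\exp\big(u\|X-\Pi X\|^2/2s\big)\le(1-u)^{-D/2},\qquad0<u<1.$$
With $u=D^{-1/3}$, this shows that $\|X-\Pi X\|^2\le s(1+2u)D$ with probability $1-o(1)$.

Let $\mu$ be the law of $X$ conditioned on these two events. It is supported in $\|x\|^2\le(s+o(1))D$. Since $\alpha\cdot\Pi X\le\frac s2\|\Pi\alpha\|^2+\frac1{2s}\|\Pi X\|^2$,
$$\log\int e^{\alpha\cdot x}d\mu\le s\|\alpha\|^2/2+o(D)\quad\text{for all }\alpha.\tag{11}$$

*b) Components with small relative Fisher information.* Put $\tau=\xi/\lceil2/\epsilon\rceil$. By (5), there are $a$ and $b=a+\tau$ in $[1-2\xi,1-\xi]$ with $J(\mu^a)-J(\mu^b)\le\epsilon$. Apply Lemma 3 with $\delta=\epsilon\tau^{3/2}$, and couple $Y\sim\mu^a$ optimally to $\hat Y$.

By (5) and (6), $|H(Y^r|U)-H(\hat Y^r|U)|\le\delta/\sqrt r$. Therefore
$$J(Y^\tau|U)\le\frac4\tau\big[H(Y^\tau|U)-H(Y^{\tau/2}|U)\big]\le J(\hat Y|U)+10\epsilon\le J(\mu^b)+12\epsilon.$$
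Let $p=\mu^b$. Let $p_u$ and $\hat p_u$ be the densities of $Y^\tau$ and $\hat Y^\tau$ given $U=u$, and set
$$\mathcal I(u)=\frac1D\int\Big\|\nabla\log\frac{p_u}p\Big\|^2p_u,\qquad\kappa(u)=\frac{\mathsf{KL}(p_u\|p)}D.$$
Since $\mathbb E[\nabla\log p_U(Y^\tau)\,|\,Y^\tau]=\nabla\log p(Y^\tau)$, we have $\mathbb E\,\mathcal I(U)=J(Y^\tau|U)-J(p)\le12\epsilon$.

*c) Most components are nearly feasible.* Fix $u$. Reweight the joint law of $x\sim\mu$ and $y\sim\mathcal N(x,bI)$ by $p_u(y)/p(y)$. The new $y$-marginal is $p_u$. Call the new $x$-marginal $\nu_u$. Data processing gives $\mathsf{KL}(\nu_u\|\mu)\le D\kappa(u)$. By (4) and (11),
$$P_u:=\mathsf P(\nu_u)\le s+o(1),\qquad\mathsf B(\nu_u)\le\kappa(u)+o(1).\tag{12}$$

The Gaussian log-Sobolev and Talagrand inequalities bound the squared $\mathsf W_2$ distance to $\mathcal N(x,bI)$ by $b^2$ times the relative Fisher information. Apply this to the reweighted law of $y$ given $x$, and average over $x$. We get $W(p_u,\nu_u^b)^2\le\mathcal I(u)$. By (6) and (5),
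$$H(p_u)\ge H(\nu_u^1)-2\xi-\sqrt{J(p_u)\mathcal I(u)}.\tag{13}$$

The same distance bound shows that $p_u$ has second moment at most $D(1+P_u)(1+\sqrt{\mathcal I(u)})^2$. Let $q_0$ be the uniform mixture of $\mathcal N(0,(1+i/D)I)$ over $0\le i\le\lceil2sD\rceil$. Keeping only the term $i=\lceil DP_u\rceil$ gives
$$-\frac1D\int p_u\log q_0\le\tfrac12\log\big(2\pi e(1+P_u)\big)+\sqrt{\mathcal I(u)}+\mathcal I(u)+o(1).\tag{14}$$
Now $\mathsf N(\nu_u)=\frac12\log(2\pi e(1+P_u))-H(\nu_u^1)$. So (13) and (14) yield
$$\kappa(u)\le\mathsf N(\nu_u)+2\xi+\mathrm{err}(u)+o(1),\tag{15}$$
where
$$\mathrm{err}(u)=\sqrt{J(p_u)\mathcal I(u)}+\sqrt{\mathcal I(u)}+\mathcal I(u)+\frac1D\int p_u\log_+\frac{q_0}p.$$
Since $\int p\log_+(q_0/p)\le1$, we have $\mathbb E\,\mathrm{err}(U)\le C\sqrt\epsilon+o(1)$.

If $\mathrm{err}(u)\le\xi$ and $D$ is large, (12) and (15) give $\mathsf B(\nu_u)\le\mathsf N(\nu_u)+4\xi$. Lemma 1 then bounds $\mathsf N(\nu_u)$ by $\mathsf E(s)+C\xi$. Using (15) again,
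$$\kappa(u)\le\mathsf E(s)+C\xi.\tag{16}$$

*d) Subsampling the components.* Let $\hat\kappa(u)=\mathsf{KL}(\hat p_u\|p)/D$. We have $\mathbb E\,W(p_U,\hat p_U)^2\le\delta^2$ and $\|\nabla\log p(y)\|\le C(\|y\|+\sqrt D)$. With (6), these give
$$\mathbb E|\hat\kappa(U)-\kappa(U)|\le\delta/\sqrt\tau+C\delta\le C\epsilon.$$
Call $u$ *good* if $\mathrm{err}(u)\le\xi$, $|\hat\kappa(u)-\kappa(u)|\le\xi$ and $W(p_u,\hat p_u)\le1$. Then $U$ is good except with probability $C\sqrt\epsilon/\xi+o(1)$.

For good $u$, the law $\hat p_u$ has second moment at most $CD$, is $(j+1)$-simple, and has $J(\hat p_u)\le1/\tau$. By the Gaussian Poincaré inequality, $\log(\hat p_u/p)$ has variance $O(D)$ under $\hat p_u$. By (16) and Chebyshev's inequality, there is $\Lambda=e^{(\mathsf E(s)+C\xi)D}$ such that
$$\pi:=\mathbb P\big(\hat p_U(\hat Y^\tau)>\Lambda\,p(\hat Y^\tau)\big)\le C\sqrt\epsilon/\xi+o(1).$$

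We now use soft covering [14]. Draw $M=\lceil D\Lambda\rceil$ independent copies $U_i$ of $U$, and split each $\hat p_{U_i}$ according to whether it exceeds $\Lambda p$. The average of the lower parts has pointwise variance at most $\Lambda p\,\mathbb E\hat p_U/M$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1M\sum_i\hat p_{U_i}-\mathbb E\hat p_U\Big\|_1\le\sqrt{\Lambda/M}+2\pi.$$
Fix a realization for which this distance and the fraction of $U_i$ that are not good are both at most $C\sqrt\epsilon/\xi+o(1)$.

*e) Polynomial generators.* Let $\mathsf d$ be the optimal transport metric with cost $\min\{1,\|y-y'\|/\sqrt D\}$. It is jointly convex, does not increase under convolution, and is at most both $W$ and total variation.

Enlarge $j$ by a constant. For good $u$, the law $(\hat p_u)^{1-\xi-b}$ is then that of $F(G)$, where $F$ is $j$-Lipschitz and $\mathbb E\|F(G)\|^2\le jD$. Its Jacobian satisfies $\|\nabla F\|_{\mathrm F}^2\le j^2D$. Truncating the Hermite expansion of $F$ at degree $\lceil j^2/\epsilon^2\rceil$ therefore costs at most $\epsilon\sqrt D$ in $L^2$. So $F$ is within $2\epsilon\sqrt D$ of $\mathcal F$.

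Replace the remaining components by arbitrary elements of $\mathcal F$. Combining the approximations so far, we obtain $\gamma=\frac1M\sum_i\operatorname{law}F_i(G)$ with
$$\chi:=\mathsf d(\operatorname{law}X^{1-\xi},\gamma)\le C\sqrt\epsilon/\xi+o(1).$$

Couple $S\sim\operatorname{law}X^{1-\xi}$ and $S'\sim\gamma$ optimally for $\mathsf d$. Let $S''=S'$ if $\|S-S'\|\le\sqrt D$, and $S''=0$ otherwise. Since $\mathbb E\|S\|^4\le CD^2$, we have $\mathbb E\|S-S''\|^2\le C\sqrt\chi\,D$. The density $q=(\frac12\delta_0+\frac12\gamma)^\xi$ belongs to $\mathcal Q$ and is at least $\frac12(\operatorname{law}S'')^\xi$. Convexity of relative entropy gives
$$\mathsf{KL}(\operatorname{law}(X+Z)\,\|\,q)\le\log2+C\sqrt\chi\,D/\xi.\tag{17}$$

*f) Sampling error.* Every $q\in\mathcal Q$ satisfies $|\log q(y)|=O(D+\|y\|^2)$. Hence $\log q(X+Z)$ has subexponential norm $O(D)$. By Bernstein's inequality and a union bound, the largest deviation of an empirical cross-entropy in (1) from its mean has expectation
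$$O(D)\Big(\sqrt{\log(2|\mathcal Q|)/n}+\log(2|\mathcal Q|)/n\Big).$$
Choose $\xi$ so that $\mathsf E(s)+C\xi<R$. This expression is then $o(1)$.

The mean cross-entropy of $q$ is $h(X+Z)+\mathsf{KL}(\operatorname{law}(X+Z)\|q)$. By (17),
$$\limsup_{D\to\infty}\ \sup_{\mathcal P_D}\ \frac1D\,\mathbb E|\hat h-h(X+Z)|\le C\epsilon^{1/4}\xi^{-3/2}.$$
Letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 1(b)

By Lemma 1 there is a strictly feasible, finitely supported $\nu$ on some $\mathbb R^k$ with $\mathsf N(\nu)>R$. Choose
$$\max\{R,\mathsf B(\nu)\}<B<R_1<\mathsf N(\nu),\qquad\mathsf P(\nu)<s'<s.$$

*a) One cluster.* We use the dual form of the rate-distortion problem [15]. Put $e_\alpha(x)=e^{\alpha\cdot x-s\|\alpha\|^2/2}$. Choose a closed ball containing the support of $\nu$. Among mixtures $f$ of the functions $e_\alpha$ with $s\alpha$ in that ball, choose one maximizing $\int\log f\,d\nu$.

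First-order optimality gives $\int(e_\alpha/f)\,d\nu\le1$ for these $\alpha$. The inequality extends to every $\alpha$, because projecting $s\alpha$ onto the ball increases $e_\alpha$ on the support of $\nu$. Given $X\sim\nu$, draw $T=\alpha$ from the mixing measure reweighted by $e_\alpha(X)/f(X)$. Then
$$\int\log f\,d\nu\le\mathbb E\big[T\cdot X-s\|T\|^2/2\big]-\mathsf I(T;X)\le k\,\mathsf B(\nu).$$

Concatenate $\lfloor D/k\rfloor$ independent blocks $x_i\sim\nu$, and pad with zeros to get $x\in\mathbb R^D$. Condition on the event that $\sum_i\log f(x_i)\le BD$ and $\|x\|^2\le s'D$, whose probability tends to 1. Multiply by a random sign. The resulting symmetric law $\nu_D$ satisfies, for large $D$,
$$\int e^{\alpha\cdot x}d\nu_D\le2e^{BD+s\|\alpha\|^2/2}\quad\text{for all }\alpha.\tag{18}$$

*b) Two weight vectors.* Choose an integer $m$ with $(m+1)R<mR_1$. There are probability vectors $a,a'$ of length $m+1$ with equal power sums of orders $1,\dots,m$ and different Shannon entropies.

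To see this, take distinct positive $a_i$ and let $g(x)=\prod_i(x-a_i)$. For small $t$, the roots of $g(x)=t$ are positive and have the same first $m$ power sums as $a$. The derivative of their entropy at $t=0$ is $-\sum_i(1+\log a_i)/g'(a_i)$. Up to sign, this is an $m$th divided difference of $\log$, so it is nonzero.

Let $M=\lceil e^{R_1D}\rceil$ and $r=\lfloor\zeta D\rfloor$, where $\zeta>0$ satisfies $R_1+\zeta\log(m+1)<\mathsf N(\nu)$. Define
$$w=\operatorname{Unif}[M]\otimes a^{\otimes r},\qquad w'=\operatorname{Unif}[M]\otimes(a')^{\otimes r}.$$
Their Shannon entropies $\mathsf H(w)$ and $\mathsf H(w')$ differ by $\Omega(D)$. Assign an independent Haar orthogonal matrix $O_i$ to each label $i$, and put $\mu_w=\sum_iw_i(O_i)_\#\nu_D$. Define $\mu_{w'}$ likewise. The next two steps apply to both mixtures.

*c) The mixtures are sub-Gaussian.* For $\alpha\ne0$, let
$$A_i(\alpha)=\frac{\int\cosh(\alpha\cdot O_ix)\,d\nu_D-1}{e^{s\|\alpha\|^2/2}-1}\ge0.$$
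We need $\sum_iw_iA_i(\alpha)\le1$ for all $\alpha$. For $\|\alpha\|\ge2\sqrt{D/s}$ this follows from $\|x\|^2\le sD$.

The uniform law on a sphere of radius at most $\sqrt{s'D}$ is $\sqrt{s'}$-sub-Gaussian, so $\mathbb EA_i(\alpha)\le s'/s$. By (18), $A_i(\alpha)\le Ce^{BD}$ for $\|\alpha\|\ge1$. This bound extends to smaller $\alpha$, because the numerator divided by $\|\alpha\|^2$ increases along rays. Since $w_i\le e^{-R_1D}$, Chernoff's bound gives
$$\mathbb P\Big(\sum_iw_iA_i(\alpha)>\tfrac12(1+s'/s)\Big)\le\exp\big(-ce^{(R_1-B)D}\big).$$

For $0<\|\alpha\|\le2\sqrt{D/s}$, each $A_i$ is $e^{O(D)}$-Lipschitz in the polar coordinates $(\|\alpha\|,\alpha/\|\alpha\|)$. A union bound over a net of size $e^{O(D^2)}$ shows that $\mu_w$ is $\sqrt s$-sub-Gaussian with probability $1-o(1)$.

*d) The labels can be decoded.* Let $p_D=\nu_D^1$, let $\bar p$ be its average over rotations, and let $Y\sim p_D$. The density $p_D$ is within $o(1)$ in total variation of the symmetrized smoothed product law. The law of large numbers therefore gives
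$$-\frac1D\log p_D(Y)\le\frac{h(\nu^1)}k+o_P(1),\qquad\frac{\|Y\|^2}D=1+\mathsf P(\nu)+o_P(1).$$

The density $\bar p$ is radial, and $\|\nabla\log\bar p(y)\|\le\|y\|+\sqrt{sD}$. With probability $1-o(1)$ it thus varies by a bounded factor on the shell of width $D^{-1/2}$ through $Y$. Its integral over that shell is at most 1, so
$$-\frac1D\log\bar p(Y)\ge\tfrac12\log\big(2\pi e(1+\mathsf P(\nu))\big)-o_P(1).$$
Hence $\log(p_D/\bar p)(Y)\ge(\mathsf N(\nu)-o_P(1))D$.

Choose $R_2$ strictly between $R_1+\zeta\log(m+1)$ and $\mathsf N(\nu)$. Decode an output $y$ as the unique label $i$ with $p_D(O_i^Ty)\ge e^{R_2D}\bar p(y)$, if there is one. The true label passes this test with probability $1-o(1)$. By Markov's inequality, each other label passes with probability at most $e^{-R_2D}$. The error probability, averaged over the rotations, therefore tends to zero. By Fano's inequality, with probability $1-o(1)$ over the rotations,
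$$h(\mu_w^1)=h(p_D)+\mathsf H(w)-o(D).\tag{19}$$

*e) The samples do not reveal the weights.* After averaging over the rotations, the law of $n$ samples depends on their labels only through the partition of $\{1,\dots,n\}$ into sets with equal labels.

The first component of a label is uniform on $[M]$ under both $w$ and $w'$. The probability that some value of it occurs more than $m$ times is at most $n^{m+1}/M^m=o(1)$. Condition on the first components, outside this event. By inclusion–exclusion, the probability of each partition is a polynomial in the power sums of $a^{\otimes r}$ of order at most $m$. These agree with the power sums of $(a')^{\otimes r}$. The two averaged sample laws are therefore within $o(1)$ in total variation.

Finally, replace $\mu_w$ by $(1-\omega)\delta_0+\omega\mu_w$, where $\omega=\min(1,\ell/s)$, and do the same for $\mu_{w'}$. This cannot increase the distance between the sample laws. By step c), both new laws belong to $\mathcal P_D$ with probability $1-o(1)$. By (19), their smoothed entropies lie within $o(D)$ of two deterministic values that differ by
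$$\omega\,|\mathsf H(w)-\mathsf H(w')|=\Omega(L).$$
An estimator with risk $o(L)$ along any subsequence would distinguish the two averaged sample laws with probability tending to 1, a contradiction. ∎
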